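\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tP}{\widetilde\Psi}

\begin{document}
\title[An Airy law for the Gibbs sampler]{An Airy law for the convergence rate of the Gibbs sampler for the $1$-D Potts model with many colours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60J10, Secondary: 60K35, 82C20.}
\keywords{Gibbs sampler, rate of convergence, Potts model, duality, Airy function.}

\begin{abstract}
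Let $\beta^*$ be the second largest eigenvalue in absolute value of the Gibbs sampler for the ferromagnetic $N$-state Potts model on a path of $n$ sites. Let $\gamma$ be the best constant such that $\beta^*\le 1-\gamma/n$ for every $n$. We ask how $\gamma$ depends on $N$, for large $N$, when the correlation $\theta$ of neighbouring spins is fixed. The answer changes at $\theta_c=3-2\sqrt2$. Below $\theta_c$, the constant $\gamma$ lies within $O(1/N)$ of its limit. At and above $\theta_c$ it exceeds its limit by an explicit multiple of $N^{-2/3}$, up to $O(1/N)$. The multiple is given by the first zero of $\Ai'$ at $\theta_c$ and by the first zero of $\Ai$ above $\theta_c$. The expansion is uniform as the temperature tends to zero.
\end{abstract}
\maketitle

\section*{Introduction}
The one-dimensional Potts model, or generalized Ising model, with $N\ge2$ colours at temperature $T>0$ is the distribution
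$$\pi(\sigma)=\frac1{Z_T}\exp\Big\{\frac1T\sum_{i=1}^{n-1}\big(\one_{\{\sigma_i=\sigma_{i+1}\}}-\one_{\{\sigma_i\ne\sigma_{i+1}\}}\big)\Big\},\qquad\sigma\in\Z_N^{\,n}.$$
Let $P_i$ be the conditional expectation given all spins other than $\sigma_i$. The Gibbs sampler has transition matrix $P=\frac1n\sum_iP_i$. It is reversible, with eigenvalues $1=\beta_0>\beta_1\ge\beta_2\ge\cdots$, and we put $\beta^*=\max_{j\ge1}|\beta_j|$. This number controls convergence through the following inequality (see \cite{DS}).

\begin{theo}[Diaconis and Stroock 1991]\label{tDS}
For every $\sigma$ and $k$,
$$4\|P^k(\sigma,\cdot)-\pi\|_{var}^2\le\frac{1-\pi(\sigma)}{\pi(\sigma)}(\beta^*)^{2k}.$$
\end{theo}

Ingrassia \cite{In} bounded $\beta^*$ by path methods. Shiu and Chen \cite{SC} sharpened the computation for two colours. Helali \cite{He} followed the dependence on the number of colours and obtained
\begin{equation}\label{helali}
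1-\beta_1\ge\frac{N}{n^2}\,\frac{e^{-4/T}}{1+(N-1)e^{-4/T}}.
\end{equation}

This bound suggests asking for the true effect of the number of colours. At fixed $T$, adding colours mainly makes the spins independent. We therefore fix the correlations and ask: \emph{between two chains with the same spin--spin correlations, how much does the rate depend on $N$?} The transition probabilities depend rationally on $1/N$, so one might expect an expansion in powers of $1/N$. We show that for strong correlations the first correction has order $N^{-2/3}$, and we compute it. Section 1 states the results, Section 2 compares them with earlier work, and Section 3 proves them.

\section{Main result}
\subsection{Selection of parameters}
Under $\pi$ the spins form a stationary Markov chain with kernel $\theta\one_{\{k=l\}}+(1-\theta)/N$, where
$$\theta=\frac{e^{2/T}-1}{e^{2/T}+N-1}\in(0,1).$$
Spins at distance $j$ have correlation $\theta^j$. We use $(\theta,N)$ in place of $(T,N)$ and study
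$$\gamma=\gamma(\theta,N)=\inf_n\,n(1-\beta_1)=\lim_{n\to\infty}n(1-\beta_1).$$
The second equality is part of Lemma \ref{linf}. Let $-a$ and $-a'$ be the largest zeros of the Airy function $\Ai$ and of $\Ai'$, so that $a=2.338\ldots$ and $a'=1.018\ldots$. Put $\theta_c=3-2\sqrt2$ and
$$\gamma_0(\theta)=\frac{2(1-\sqrt\theta)^2}{1+\theta},\qquad
\Gamma(\theta)=\frac{2(1-\theta)^2}{\theta^{7/6}(1+\theta)^{1/3}(3-\theta)^{2/3}}.$$

\subsection{Expansion of the second largest eigenvalue}
For weak correlations the number of colours has little effect.

\begin{theo}\label{tsub}
For each $\theta<\theta_c$ there is a constant $C(\theta)$ such that for all $N\ge2$,
$$0\le\gamma-\frac{1-3\theta}{1-\theta}\le\frac{C(\theta)}N.$$
\end{theo}

The main theorem treats the remaining values of $\theta$.

\begin{theo}\label{tmain}
{\rm(a)} If $\theta=\theta_c$, then as $N\to\infty$,
$$\gamma=2-\sqrt2+a'\,\Gamma(\theta_c)N^{-2/3}+O(1/N).$$
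{\rm(b)} For each $\theta_1\in(\theta_c,1)$ there are $C$ and $N_0$ such that for all $\theta\in[\theta_1,1)$ and $N\ge N_0$,
$$\big|\gamma-\gamma_0(\theta)-a\,\Gamma(\theta)N^{-2/3}\big|\le\frac{C(1-\theta)^2}{N}.$$
\end{theo}

Both $\gamma_0(\theta_c)$ and $(1-3\theta_c)/(1-\theta_c)$ equal $2-\sqrt2$. As $T\to0$ with $N$ fixed, $1-\theta\sim Ne^{-2/T}$, $\gamma_0\sim(1-\theta)^2/4$ and $\Gamma\sim(1-\theta)^2$. The uniformity in (b) therefore gives the following.

\begin{cor}\label{clow}
There are absolute constants $C$ and $N_0$ such that for every $N\ge N_0$,
$$\limsup_{T\to0}\Big|e^{4/T}\gamma-\frac{N^2}4-aN^{4/3}\Big|\le CN.$$
\end{cor}

\subsection{Bound for the absolute value}
The matrix $P$ is an average of orthogonal projections, so its eigenvalues are nonnegative (see also \cite{DGU}). This gives:

\begin{cor}
For all $n$, $N$ and $T$ we have $\beta^*=\beta_1\le1-\gamma/n$. No larger constant than $\gamma$ works for every $n$.
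\end{cor}

\section{Discussion}
The bound \eqref{helali} has order $n^{-2}$, while the true order is $n^{-1}$. The true order is known from general results on spin systems; see \cite{YK} for a recent one covering the Potts chain. Such results leave the constant unspecified. For $N=2$, Glauber's solution \cite{Gl} gives $\gamma=(1-\theta)^2/(1+\theta^2)$. We know of no evaluation of $\gamma$ at positive temperature for $N\ge3$. The path coupling bound of Bordewich, Greenhill and Patel \cite{BGP} applies to a path when $N\ge2e^{4/T}+1$, which forces $\theta=O(N^{-1/2})$. In dimension at least two and at high temperature, Sly and Yang \cite{SY} express the cutoff time through the decay rate of the magnetization. For small $T$ and large $N$, Corollary \ref{clow} replaces the estimate $Ne^{-4/T}/n^2$ of \eqref{helali} by $(N^2/4+aN^{4/3}+O(N))e^{-4/T}/n$, and shows that this is optimal for long chains.

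The mechanism is as follows. The sampler is dual to a system of branching and coalescing walks in which each particle kills the whole system at a rate of order $1/N$. To survive, the cloud of particles must stay small. Its diameter performs a random walk with outward drift, and holding this walk back costs $\gamma_0$. The killing adds a weak potential, linear in the diameter, which produces the Airy function. Below $\theta_c$ the diameter is already bound to the origin and hardly feels the potential. The work lies in replacing the number of particles by a multiple of the diameter, and in controlling annihilations.

Several ingredients are borrowed. Duality through characters goes back at least to Holley and Stroock \cite{HS}. Newman, Ravishankar and Schertzer \cite{NRS} treat the low-temperature Potts chain as a perturbed voter model, dual to branching and coalescing walks with killing. Closed equations for empty intervals come from the exact solution of reversible coagulation \cite{BBD}; they were applied to the zero-temperature Potts chain in \cite{MB}. Airy zeros for a pair of kinks in a linear potential appear in the work of McCoy and Wu \cite{MW}, where the potential comes from a magnetic field. Here there is no field, and $1/N$ plays its part.

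\begin{rem}
We do not compute the constants $C$ and $N_0$, so Theorem \ref{tmain} gives no numerical information for small $N$ such as $N=3$. We also do not treat the case where $\theta$ tends to $\theta_c$ as $N$ grows.
\end{rem}

\section{Proofs of the main results}
Throughout we write
$$s=\theta^{1/2},\quad t=\theta^{1/4},\quad\xi=\frac1{1-\theta},\quad p=\frac\theta{1+\theta},\quad q=\frac1{1+\theta},\quad r=q-p,\quad b=2qs,$$
$$\delta=\frac{(1-\theta)^2}{N\theta^2+1-\theta^2}.$$
Note that $\delta\le r\le1-\theta$ and $\gamma_0=2-2b$.

\subsection{Duality}
Extend $\pi$ to the stationary chain indexed by $\Z$, and let $H=\sum_{i\in\Z}(1-P_i)$. This operator is self-adjoint in $L^2(\pi)$, and local functions form a core (see \cite[Chapters I and IV]{Li}).

\begin{lem}\label{linf}
The infimum and the limit of $n(1-\beta_1)$ both equal the spectral gap of $H$.
\end{lem}
\begin{proof}
Let $f$ depend on $\sigma_1,\dots,\sigma_n$. Conditioning on more spins lowers the expected conditional variance, so $\langle f,Hf\rangle\le n\langle f,(1-P)f\rangle$. Equality holds if $f$ depends on neither $\sigma_1$ nor $\sigma_n$. Both claims follow from the variational formula and translation invariance.
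\end{proof}

Let $\omega=e^{2\pi\sqrt{-1}/N}$. A \emph{labelling} $m$ assigns $m_j\in\Z_N$ to each edge $\{j,j+1\}$, with $m_j=0$ far to the left and $m_j=\nu$ far to the right. We call $\nu$ its \emph{sector}. The characters $\chi_m(\sigma)=\prod_i\omega^{(m_i-m_{i-1})\sigma_i}$ span the local functions. The increments of $\sigma$ are independent, so
\begin{equation}\label{gram}
\langle\chi_{m'},\chi_m\rangle=\theta^{\#\{j:\,m_j\ne m'_j\}}
\end{equation}
within a sector, and different sectors are orthogonal.

For $k\ne0$, the conditional mean of $\omega^{k\sigma_i}$ is $p(\omega^{k\sigma_{i-1}}+\omega^{k\sigma_{i+1}})$ if the two neighbours differ, and $(1-\delta)\omega^{k\sigma_{i-1}}$ if they agree. Thus
$$P_i\omega^{k\sigma_i}=p\,\omega^{k\sigma_{i-1}}+p\,\omega^{k\sigma_{i+1}}+\frac{r-\delta}N\sum_{l\in\Z_N}\omega^{l\sigma_{i-1}+(k-l)\sigma_{i+1}}.$$
Call $i$ a \emph{wall} if $m_{i-1}\ne m_i$, and let $D_i$ be the indicator of this event. Define a sub-Markov kernel $R_i$ which does nothing unless $i$ is a wall. At a wall it gives the edges $i-1$ and $i$ a common label. This label is $m_{i-1}$ with probability $p$, is $m_i$ with probability $p$, and is uniform with probability $r-\delta$. With probability $\delta$ the process is killed.

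Let $G=\sum_i(R_i-1)$. Each jump adds at most one wall, so the chain $m(\tau)$ generated by $G$ does not explode. The backward equations give
\begin{equation}\label{dual}
e^{-\tau H}\chi_m=\mathbb E_m\big[\chi_{m(\tau)};\ \text{alive at time }\tau\big].
\end{equation}

Let $w_k(j)$ be $1$ if $m_j=k$ and $\theta$ otherwise, and put $\Omega_i=1-\delta D_i$. For a fixed $i$ write $w_k^-=w_k(i-1)$ and $w_k^+=w_k(i)$.

\begin{lem}\label{lloc}
We have $R_i1=\Omega_i$, $\ \theta^2\le w_k^-w_k^+\le\Omega_i$, $\ \frac{r-\delta}N\sum_kw_k^-w_k^+=r\theta^2\Omega_i$, and
\begin{gather*}
R_i(w_k^-w_k^+)=w_k^-w_k^+,\qquad R_iw_k^\pm=q\,w_k^-w_k^++p\,\Omega_i,\\
R_i(w_k^-w_l^+)=p\,w_k^-w_k^++p\,w_l^-w_l^++r\theta^2\Omega_i\qquad(k\ne l).
\end{gather*}
\end{lem}
\begin{proof}
Put $\rho=\theta^2+(1-\theta^2)/N$. Then $(r-\delta)\rho=r\theta^2$ and $(1-\delta)\rho=\theta^2+2\theta(1-\theta)/N$. Together with $\delta\le1-\theta$, this gives the first three assertions. The fourth follows from $p(1+\theta^2)+r\theta^2=\theta$ and $2p\theta^2+r\theta^2=\theta^2$. Finally, $R_iF$ depends only on the restriction of $F$ to $\{m_{i-1}=m_i\}$. There $w_k=qw_k^2+p$ and $w_kw_l=pw_k^2+pw_l^2+r\theta^2$.
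\end{proof}

For sites $x\le u<v\le y$ set $\ell=y-x$, $d=u-x$, $g=v-u$, $d'=y-v$, and
$$U_{x,y}=\prod_{j<x}w_0(j)\prod_{j\ge y}w_\nu(j),\qquad X_{u,v}=\sum_{k\in\Z_N}\Big(\prod_{u\le j<v}w_k(j)-\theta^g\Big),\qquad\Psi=U_{x,y}X_{u,v}.$$
We also use $U_{x,x}$, and we put $X_{u,u}=0$. Note that $X_{u,u+1}=1-\theta$.

Lemma \ref{lloc} gives the following values of $(R_i-1)U_{x,y}$:
\begin{equation}\label{rulesU}
\begin{array}{ll}
x<i<y:&-\delta D_iU_{x,y},\\
i=x<y:&qU_{x+1,y}+p\Omega_xU_{x-1,y}-U_{x,y},\\
i=x=y,\ \nu\ne0:&pU_{x+1,x+1}+pU_{x-1,x-1}+r\theta^2\Omega_xU_{x-1,x+1}-U_{x,x}.
\end{array}
\end{equation}
Keep $v,y$ fixed and write $\Psi=\Psi_{x,u}$. The values of $(R_i-1)\Psi$ are
\begin{equation}\label{rulesP}
\begin{array}{ll}
x<i<u:&-\delta D_i\Psi,\\
u<i<v:&N\delta\theta^gD_iU_{x,y},\\
i=x<u:&q\Psi_{x+1,u}+p\Omega_x\Psi_{x-1,u}-\Psi,\\
i=u>x:&q\Psi_{x,u-1}+p\Omega_u\Psi_{x,u+1}-\Psi+pN\delta\theta^gD_uU_{x,y},\\
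i=x=u:&p\Psi_{x+1,x+1}+p\Psi_{x-1,x-1}+r\theta^2\Omega_x\Psi_{x-1,x+1}-\Psi\\
&\quad+\,pN\delta\theta^{g+1}D_xU_{x-1,y}+E.
\end{array}
\end{equation}
The multiples of $D_iU$ come from the constant $N\theta^g$ in $X$, using $q\theta=p$. The term $E$ comes from the summand $k=0$ of $X$, and equals
$$E=r\,\big(w_0^-w_0^+-\theta^2\Omega_x\big)\,\frac{U_{v,y}}{w_0^-w_0^+}\qquad(\text{with }i=x).$$
The mirror images of these rules hold on the right. Sites outside $[x,y]$ contribute zero.

In the sector $\nu=0$ we must subtract the equilibrium. Let $W=\prod_jw_0(j)$, and let $\mathbf 0$ be the zero labelling. Put $\widetilde F=F-F(\mathbf 0)W$ if $\nu=0$, and $\widetilde F=F$ otherwise. Since $GW=0$ and $GF(\mathbf 0)=0$, the tilde commutes with $G$. It does not change multiples of $D_i$. It preserves any inequality which is an equality at $\mathbf 0$. Define
$$S_\ell=\sum_{x\in\Z}\tU_{x,x+\ell}.$$

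\begin{lem}\label{lpos}
We have $0\le\tP\le(1-\theta^g)\tU_{x,y}$ and $\widetilde E\le\xi^{-2}\tU_{v,y}$. The sequence $S_\ell$ is nonnegative and nondecreasing, and $S_\ell(m)\le C_m(1+\ell)$. If $\nu\ne0$, then $E\ge0$. If $\nu=0$, then
$$\widetilde E\ge-\xi^{-1}(\tU_{x-1,x}+\tU_{x,x+1}),\qquad S_\ell\ge\ell S_1.$$
\end{lem}
\begin{proof}
Let $n_k$ count the labels equal to $k$ on the edges $u,\dots,v-1$. Then $X=\theta^g\sum_k(\theta^{-n_k}-1)$, which lies in $[0,1-\theta^g]$ by superadditivity. With $e=g-n_0$ we also have
$$X\ge\theta^e-\theta^g+\theta^ge(1-\theta)\ge\theta^e(1-\theta^g).$$
This gives $\tP\ge0$ when $\nu=0$. Lemma \ref{lloc} gives $0\le E\le r(1-\theta^2)U_{v,y}=\xi^{-2}U_{v,y}$. The upper bounds on $X$ and $E$ are equalities at $\mathbf 0$, so they survive the tilde.

For $\nu\ne0$, the function $U_{x,y}$ increases with $[x,y]$ and decays exponentially in the distance from $[x,y]$ to the origin. For $\nu=0$ we have $\tU_{x,y}=W(\theta^{-e}-1)$, where $e$ now counts the nonzero labels between $x$ and $y$. These facts give the assertions on $S_\ell$.

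Finally let $\nu=0$. If $m_{x-1}=m_x=0$, then $\widetilde E=\xi^{-2}\tU_{v,y}\ge0$. Otherwise $\widetilde E\ge-\xi^{-2}W$ and $W\le\xi(\tU_{x-1,x}+\tU_{x,x+1})$.
\end{proof}

\subsection{Two criteria}
The first criterion bounds $\gamma$ from below.

\begin{lem}\label{lsuper}
Suppose that in each sector there is a finite function $F$ with $F\ge cS_1$ for some $c>0$ and $GF\le-\lambda F$. Then $\gamma\ge\lambda$.
\end{lem}
\begin{proof}
Fix $m$. We claim that $|\mathrm{Cov}(\chi_{m'},\chi_m)|\le C_mS_1(m')$. For $\nu\ne0$, \eqref{gram} bounds the covariance by $C_mU_{0,1}(m')$. For $\nu=0$, it vanishes unless $m$ and $m'$ are both nonzero on some edge $j$. In that case it is at most $C_mW(m')\le C'_m\tU_{j,j+1}(m')$.

Since $F\ge0$, we have $e^{\tau G}F\le e^{-\lambda\tau}F$. By \eqref{dual}, $\mathrm{Cov}(e^{-\tau H}\chi_m,\chi_m)=O(e^{-\lambda\tau})$. The spectral measure of each centred character is therefore carried by $[\lambda,\infty)$. These functions span a dense subspace of the centred functions.
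\end{proof}

For the second criterion we use a process on finite nonempty sets $A\subset\Z$. At rate one, each $i\in A$ is replaced by $i-1$, by $i+1$, or by both, with probabilities $p,p,r$. Coinciding points merge. Let $\cA_0$ be the generator, put $A^i=(A\setminus\{i\})\cup\{i-1,i+1\}$, and let
$$\cA F(A)=\cA_0F(A)-\delta\sum_{i\in A}F(A^i).$$
Thus $\cA$ has branching rate $r-\delta$ and killing rate $\delta$ per point. Under $\cA_0$ the diameter $L=\max A-\min A$ is a Markov chain with generator
$$\cL f(\ell)=2qf(\ell+1)+2pf(\ell-1)-2f(\ell)\quad(\ell\ge1),\qquad\cL f(0)=r(f(2)-f(0)).$$

\begin{lem}\label{lsub}
Suppose that $F\ge0$ is bounded, vanishes when $L>L_0$, is positive at $\{0\}$, and satisfies $\cA F\ge-\lambda F$ wherever $F>0$. Then $\gamma\le\lambda$.
\end{lem}
\begin{proof}
The inequality is automatic where $F=0$. Hence the $\cA$-process started at $\{0\}$ is alive with $L\le L_0$ at time $\tau$ with probability at least $ce^{-\lambda\tau}$.

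In the sector $\nu=1$ put
$$\Phi_A=U_{\min A,\max A}\prod_{u<v\text{ consecutive in }A}\ \frac1N\sum_k\prod_{u\le j<v}w_k(j).$$
By Lemma \ref{lloc}, for all $k$ and $l$, equal or not,
$$R_i(w_k^-w_l^+)\ge p\,w_k^-w_k^++p\,w_l^-w_l^++\frac{r-\delta}N\sum_{k'}w_{k'}^-w_{k'}^+.$$
Also $R_i\Phi_A=\Phi_A$ for $i\notin A$. So $G\Phi_A\ge\cA\Phi_A$, where $\cA$ acts on the index $A$. The semigroup of $\cA$ is the minimal nonnegative supersolution of its backward equation, so $e^{\tau G}\Phi_A\ge e^{\tau\cA}\Phi_A$.

Let $m^j$ be the labelling with $\chi_{m^j}=\omega^{\sigma_j}$. By \eqref{gram} and \eqref{dual},
$$e^{\tau G}\Phi_{\{0\}}(m^j)=\langle e^{-\tau H}\omega^{\sigma_j},\omega^{\sigma_0}\rangle\le e^{-\gamma\tau}.$$
Moreover $\Phi_A(m^{\min A})\ge\theta^L$, and $\min A$ makes unit steps at rate at most one. Summing over $|j|\le\tau^2$ gives
$$(2\tau^2+1)e^{-\gamma\tau}\ge\theta^{L_0}\big(ce^{-\lambda\tau}-\mathbb P(\mathrm{Poisson}(\tau)>\tau^2)\big).$$
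Let $\tau\to\infty$.
\end{proof}

Let $h\ge0$ decay exponentially and put $F_0=\sum_\ell h(\ell)S_\ell$. By \eqref{rulesU},
\begin{equation}\label{level0}
GF_0\le\sum_\ell\cM h(\ell)\,S_\ell-\delta\sum_{x<i<y}h(y-x)D_iU_{x,y},
\end{equation}
where $\cM h(0)=2qh(1)-rh(0)$, $\ \cM h(1)=2qh(2)-2h(1)$, and
$$\cM h(\ell)=2qh(\ell+1)+2ph(\ell-1)-2h(\ell)+\one_{\{\ell=2\}}r\theta^2h(0)\qquad(\ell\ge2).$$
For $\nu=0$ we used $S_0=0$ and $S_2\ge0$ in place of the last line of \eqref{rulesU}.

Given $\lambda<r$ and $h(\ell)$ for $\ell\ge2$, we shall always put
\begin{equation}\label{h01}
h(1)=\frac{2qh(2)}{2-\lambda},\qquad h(0)=\frac{2qh(1)}{r-\lambda}.
\end{equation}
Then $(\cM+\lambda)h$ vanishes at $0$ and $1$, and
\begin{equation}\label{h2}
2ph(1)+r\theta^2h(0)=\frac{4pq\,h(2)}{2-\lambda}\Big(1+\frac{r\theta}{r-\lambda}\Big).
\end{equation}

\subsection{Proof of Theorem \ref{tsub}}
Let $\lambda=(1-3\theta)/(1-\theta)$ and $\alpha=2\theta/(1-\theta)$. Then
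$$2q\alpha+2p/\alpha=2-\lambda,\qquad r-\lambda=r\alpha^2.$$
The condition $\theta<\theta_c$ says exactly that $\alpha<s$. It implies $\lambda<\gamma_0$, because $2q\alpha+2p/\alpha$ is minimal at $\alpha=s$.

Take $h(\ell)=\alpha^\ell$ for $\ell\ge2$. The right side of \eqref{h2} is $2p\alpha$, so $\cM h=-\lambda h$. By \eqref{level0} and Lemma \ref{lsuper}, $\gamma\ge\lambda$.

For the upper bound we may take $N$ large, since $\gamma\le1$. Let $f(\ell)=(\alpha^\ell-C_0\delta s^\ell)_+$, which has finite support, and let $F(A)=f(L)$. If $L\ge1$ and $f(L)>0$, then
$$(\cA+\lambda)F\ge C_0\delta(\gamma_0-\lambda)s^L-\delta(L+1)\alpha^L.$$
This is nonnegative for a large constant $C_0$. If $L=0$, then $(\cA+\lambda)F\ge-C\delta F$. Lemma \ref{lsub} gives $\gamma\le\lambda+C\delta$. \qed

\subsection{Proof of Theorem \ref{tmain}: the Airy profile}
From now on $\theta=\theta_c$ or $\theta\in[\theta_1,1)$, and $N$ is large. The constants $c,C>0$ and all implied constants depend only on $\theta_1$. Let $a_*=a'$ in case (a) and $a_*=a$ in case (b). Put
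$$\varepsilon=\frac{2r\delta}{1+2r},\qquad\mu=\Big(\frac\varepsilon b\Big)^{1/3},\qquad\lambda=\gamma_0+a_*b\mu^2,\qquad\eta=N^{-1/2}.$$
Then $\delta\asymp\xi^{-2}N^{-1}$ and $\mu\asymp\xi^{-1}N^{-1/3}$. Since $2r/(1+2r)=2(1-\theta)/(3-\theta)$, we have $b\mu^2=\Gamma(\theta)N^{-2/3}(1+O(1/N))$. So it suffices to prove $|\gamma-\lambda|\le C\delta$.

A direct computation gives
\begin{equation}\label{bc}
\frac{r-\lambda}{r\theta}=1+\frac{(1-s)(s^2+2s-1)}{s^2(1+s)}+O(\xi\mu^2).
\end{equation}
The middle term vanishes in case (a) and has order $1/\xi$ in case (b). In particular $r-\lambda\asymp1/\xi$.

On $(-a,\infty)$ the function $\Ai'/\Ai$ decreases from $+\infty$ to $-\infty$, with derivative $-\Ai(z)^{-2}\int_z^\infty\Ai^2$. Hence there is a unique $z_0>-a$ with
$$r\theta\Ai(z_0+2\mu)=(r-\lambda)\Ai(z_0).$$
Put $z_\ell=z_0+\mu\ell$ and $\varphi_\pm(\ell)=\Ai(z_\ell)\pm N^{-2}$.

\begin{lem}\label{lairy}
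Let $\varphi$ be either of $\varphi_\pm$.
\begin{enumerate}
\item[(i)] $z_0+a_*=O(\mu\xi)$. If $z_\ell\le1$, then $\varphi(\ell)\asymp z_\ell+a\ge c\mu(\xi+\ell)$.
\item[(ii)] $|\varphi(\ell\pm1)-\varphi(\ell)|$ is at most $C\varphi(\ell)/(\xi+\ell)$ if $z_\ell\le1$, and at most $C\mu\log N\,(|\varphi(\ell)|+N^{-2})$ if $z_\ell>1$.
\item[(iii)] For $\ell\ge1$ we have $b(\varphi_+(\ell+1)+\varphi_+(\ell-1))=(2-\lambda+V(\ell))\varphi_+(\ell)$, where $|V(\ell)|\le C\mu^2\log N$ and $V(\ell)\le\varepsilon\ell+C\delta$.
\item[(iv)] If $\ell\ge1$ and $\varphi_-(\ell)>0$, then $z_\ell\le\log N$ and
$$b(\varphi_-(\ell+1)+\varphi_-(\ell-1))\ge(2-\lambda+\varepsilon\ell-C\delta)\varphi_-(\ell)+\tfrac12b\mu^2N^{-2}\one_{\{z_\ell>1\}}.$$
\end{enumerate}
\end{lem}
\begin{proof}
In case (a), \eqref{bc} shows that $\Ai'/\Ai=O(\mu)$ at some point of $[z_0,z_0+2\mu]$. Hence $z_0=-a'+O(\mu)$. In case (b) it shows that $z_0<-a'$. On $(-a,1]$ we have $\Ai'/\Ai=1/(z+a)+O(1)$, so $\log(1+2\mu/(z_0+a))\asymp1/\xi$, and $z_0+a\asymp\mu\xi$. Since $\Ai(z)\asymp z+a$ on $(-a,1]$, this proves (i).

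For $z\ge1$, the $j$-th derivative of $\Ai$ is $O(z^{j/2}\Ai(z))$ for $j\le4$. For $z\ge\log N-1$, these derivatives and $z\Ai(z)$ are $O(N^{-4})$. With (i), this proves (ii).

Taylor's formula and $\Ai''=z\Ai$ give
$$b(\varphi_\pm(\ell+1)+\varphi_\pm(\ell-1))-(2-\lambda)\varphi_\pm(\ell)=b\mu^2(z_\ell+a_*)\varphi_\pm(\ell)\mp b\mu^2z_\ell N^{-2}+e_\ell,$$
where $|e_\ell|\le C\mu^4\max_{|z-z_\ell|\le\mu}|\Ai^{(4)}(z)|$. By (i), $b\mu^2(z_\ell+a_*)=\varepsilon\ell+O(\delta)$. If $z_\ell\le1$, then $\varphi\ge cN^{-1/3}$ and the last two terms are $O(\delta\varphi)$. If $1<z_\ell\le\log N$, then $|e_\ell|\le C\mu^4(\log N)^2(|\varphi|+N^{-2})$. If $z_\ell>\log N$, then $\varphi_-<0$ and $V(\ell)=a_*b\mu^2+O(\delta)$. These three cases give (iii) and (iv).
\end{proof}

\subsection{Proof of Theorem \ref{tmain}: the lower bound}
We construct a function $F=F_0+F_1$ for Lemma \ref{lsuper}. The part $F_1$ will turn the wall terms in \eqref{level0} into the potential $-\varepsilon\ell$.

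\medskip\noindent\emph{Step 1: the function $F_0$.}
Let $h(\ell)=s^\ell\varphi_+(\ell)$ for $\ell\ge2$, completed by \eqref{h01}. Then $h(1)\asymp h(2)$ and $h(0)\asymp\xi h(2)$. By Lemma \ref{lairy}(i) and the decrease of $\Ai$ on $[0,\infty)$,
\begin{equation}\label{hdec}
h(\ell+g)\le C(1+g/\xi)s^gh(\ell)\quad(\ell\ge1),\qquad h(\ell)\asymp h(2)\quad(1\le\ell\le\xi+6).
\end{equation}
With Lemma \ref{lpos} this yields
\begin{equation}\label{charge}
\xi h(2)S_5\le CF_0,\qquad\text{and}\qquad\xi^2h(2)S_1\le CF_0\ \text{ if }\nu=0.
\end{equation}
For $\ell\ge3$ we have $(\cM+\lambda)h(\ell)=V(\ell)h(\ell)$. For $\ell=2$, the choice of $z_0$ and Lemma \ref{lairy}(iii) show that \eqref{h2} equals
$$\frac{2psb}{2-\lambda}\big(\varphi_+(2)+\varphi_+(0)+O(N^{-2}/\xi)\big)\le2ps\,\varphi_+(1)(1+C\xi\delta).$$
So $(\cM+\lambda)h(2)\le C\xi\delta h(2)$, which costs at most $C\delta F_0$ by \eqref{charge}.

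\medskip\noindent\emph{Step 2: the function $F_1$.}
Let $e=(1-t)/3$ and
$$\psi(d)=1+t^{d-2}\quad(d\ge2),\qquad\psi(1)=\frac{2+e}{1+s},\qquad\psi(0)=\frac{\psi(1)+e}{s(1-s)}.$$
Then $\psi\ge1$ and $\xi\le\psi(0)\le C\xi$. Put $Z_0=1+\eta/\xi$ and $\kappa=(1-C_1\eta)/(1+2r)$, and define
$$F_1=\delta\sum_{x\le u<v\le y}h(\ell)\,\psi(d)\psi(d')\big(\kappa Z_0^g-Bt^{d+g}-Bt^{g+d'}\big)\,\tP.$$
The constants $C_1$ and $B$ are chosen in Step 4. We call the part containing $\kappa$ the \emph{main part}, and the rest the \emph{correction}. All series converge absolutely at each labelling, by Lemma \ref{lpos} and $sZ_0<1$.

Let $\bar\psi(d)=1+\xi\one_{\{d\le2\}}$. We have
\begin{equation}\label{mass}
\sum_{d+g+d'=\ell}t^{d+g}\,\bar\psi(d)\bar\psi(d')\le C\xi^2.
\end{equation}
The correction is therefore at most $C\delta\xi^2F_0=O(F_0/N)$ in absolute value. Hence $F\ge F_0/2\ge h(1)S_1/2$.

Expand $(G+\lambda)F_1$ by \eqref{rulesP}, writing $\Omega_i=1-\delta D_i$. There are three kinds of terms: multiples of $\tP$, terms containing some $D_i$, and multiples of $\widetilde E$.

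\medskip\noindent\emph{Step 3: the multiples of $\tP$.}
There are boundedly many shapes $(d,g,d')$ with $\ell\le5$. Their coefficients are $O(\delta\xi^2h(2))$, and for them $\tP\le5\xi^{-1}\tU_{x,y}$. By \eqref{charge} they contribute at most $C\delta F_0$.

Now let $\ell\ge6$ and $\alpha_\pm=h(\ell\pm1)/h(\ell)$. Consider a sum with coefficients $h(\ell)Z^g\psi_1(d)\psi_2(d')$. After applying $G+\lambda$, the coefficient of $\tP$ for $g\ge2$ is
\begin{equation}\label{transport}
h(\ell)Z^g\big\{\Theta\,\psi_1(d)\psi_2(d')+\cK\psi_1(d)\,\psi_2(d')+\psi_1(d)\,\cK\psi_2(d')\big\}.
\end{equation}
Here $\Theta=V(\ell)+2(q/Z+pZ-1)$. With $\Lambda_+=q(\alpha_++1/Z)$ and $\Lambda_-=p(\alpha_-+Z)$, the operator $\cK$ is
\begin{align*}
\cK\psi(d)&=\Lambda_+(\psi(d+1)-\psi(d))+\Lambda_-(\psi(d-1)-\psi(d))+\one_{\{d=2\}}r\theta^2\alpha_-Z\psi(0)\quad(d\ge2),\\
\cK\psi(1)&=\Lambda_+\psi(2)-(\Lambda_++\Lambda_-)\psi(1),\\
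\cK\psi(0)&=\Lambda_+\psi(1)+\big\{-r\alpha_++(Z-1)\big[p(\alpha_+-1)+(q-p\alpha_-)/Z\big]\big\}\psi(0).
\end{align*}
The last braces equal $1+p\alpha_+Z+p\alpha_-/Z-\Lambda_+-\Lambda_-$. For $g=1$ the inflow from $g=0$ is absent, so we must subtract from \eqref{transport}
\begin{equation}\label{missing}
h(\ell)\big(q\psi_1(d+1)+\one_{\{d=0\}}p\alpha_-\psi_1(0)\big)\psi_2(d')\quad\text{and its mirror image.}
\end{equation}

At $(\alpha_+,\alpha_-,Z)=(s,1/s,1)$ we have $\Lambda_+=q(1+s)$ and $\Lambda_-=s\Lambda_+$. There the values of $\cK\psi(d)/\Lambda_+$ for $d=0$, $d=1$, $d=2$ and $d\ge3$ are
$$-e,\qquad-e,\qquad-3e+(s+s^2)e,\qquad-t^{d-3}(1-t)(t-s).$$
Let $\Delta=|\alpha_+-s|+|\alpha_--1/s|+|Z-1|$, and suppose that $\Delta=O(1/\xi)$. Then $\cK\psi(d)$ differs from its value at that point by $O(\Delta)$ for $d\le2$, and by $O(\Delta t^d/\xi)$ for $d\ge3$. Consequently $\cK\psi\le0$ whenever $\Delta\le\zeta/\xi$, for a small constant $\zeta>0$.

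By Lemma \ref{lairy}(ii), $\Delta=O(1/\xi)$ for both $Z=Z_0$ and $Z=t$. Moreover there is a constant $J\ge6$ such that $\Delta\le\zeta/\xi$ when $Z=Z_0$ and $\ell\ge J\xi$.

Consider the main part with $\ell\ge J\xi$. We have $q/Z_0+pZ_0-1\le-c\eta\xi^{-2}$ and $|V|\le C\mu^2\log N$, so $\Theta\le0$. Thus \eqref{transport} is nonpositive. Each of the $\ell$ shapes with $g=1$ gains at least $2qh(\ell)$ from \eqref{missing}, and has $\tP=(1-\theta)\tU_{x,y}$. The total contribution is at most
\begin{equation}\label{gain}
-2r\kappa\delta\ell\,h(\ell)S_\ell=-(1-C_1\eta)\,\varepsilon\ell\,h(\ell)S_\ell.
\end{equation}

We bound the rest in absolute value. For $Z\in\{Z_0,t\}$ we have $\Theta=O(\xi^{-2})$ and $|\cK\psi|\le C\xi^{-2}\bar\psi$. For $\psi_1(d)=t^d\psi(d)$ we have $|\cK\psi_1(d)|\le C\xi^{-2}t^d\bar\psi(d)$; for $d\ge3$ this uses $\Lambda_+-\Lambda_-=O(1/\xi)$. By \eqref{mass}, the coefficients \eqref{transport} of the correction have total size $O(h(\ell))$. The same holds for the main part when $\ell<J\xi$.

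In both cases the terms \eqref{missing} have total size $O(\xi h(\ell))$, because $d+d'\ge5$ prevents both $d\le2$ and $d'\le2$. They multiply $\tP=\xi^{-1}\tU_{x,y}$. So all these terms contribute at most $C\delta h(\ell)S_\ell$.

\medskip\noindent\emph{Step 4: the terms containing $D_i$.}
Fix $x<i<y$. In \eqref{level0} the coefficient of $D_iU_{x,y}$ is $-\delta h(\ell)$. We show that $F_1$ adds at most $\delta h(\ell)$.

By \eqref{rulesP}, the main part adds $\kappa N\delta^2h(\ell)$ times the sum of $(\theta Z_0)^g\psi(d)\psi(d')$ over $u\le i\le v$, with weight $p$ when $u=i$ or $v=i$. If $i=x+1$ or $i=y-1$, the last line of \eqref{rulesP} adds a further $O(\xi^2)$ to this sum. Since $\theta Z_0\le s=t^2$,
$$\sum_{x\le u\le i}(\theta Z_0)^{i-u}(\psi(u-x)-1)\le C\xi t^{i-x},$$
and likewise on the right. The whole sum is therefore at most
$$\sum_{g\ge1}(g-1+2p)(\theta Z_0)^g+C\xi^2(t^{i-x}+t^{y-i}).$$
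The series is $\theta^2\xi^2(1+2r)(1+O(\eta))$, and $N\delta\le(\theta\xi)^{-2}$. For a large constant $C_1$, the main part thus adds at most
$$\delta h(\ell)\big(1-\eta+C(t^{i-x}+t^{y-i})\big).$$

The correction with $t^{d+g}$ subtracts at least
$$BN\delta^2h(\ell)\,t^{i-x}\sum_{x\le u<i}\theta^{i-u}\psi(u-x)\sum_{i<v\le y}(\theta t)^{v-i}\psi(y-v)\ \ge\ cB\,\delta h(\ell)\,t^{i-x}.$$
Indeed, each of the two sums is at least $c\xi$, because $\psi\ge1$ and $\psi(0)\ge\xi$. The other half of the correction gives the same with $t^{y-i}$. For a large constant $B$, the main part and the correction together add at most $(1-\eta)\delta h(\ell)$.

There remain the terms $-\delta D_i\Psi$, including those coming from $\Omega_i$. For the main part they are nonpositive. For the correction we use $\Psi\le U_{x,y}$ and \eqref{mass}. They then add at most $C\delta^2\xi^2h(\ell)\le\eta\delta h(\ell)$. Altogether, the terms containing $D_i$ in $(G+\lambda)F$ have a nonpositive sum.

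\medskip\noindent\emph{Step 5: the multiples of $\widetilde E$.}
These come from $d=0$, and symmetrically from $d'=0$. By Lemma \ref{lpos}, the main part contributes at most
$$C\delta\xi^{-2}\psi(0)\sum_{d'}S_{d'}\,\psi(d')\sum_{g\ge1}Z_0^gh(d'+g)\le C\delta F_0.$$
Here we used \eqref{hdec}, and $\psi(0)h(1)\le Ch(0)$ for $d'=0$. If $\nu\ne0$, the contribution of the correction is nonpositive. If $\nu=0$, it is at most
$$C\delta\xi^{-1}S_1\,\psi(0)\sum_{g,d'}\psi(d')h(d'+g)\le C\delta\xi^2h(2)S_1\le C\delta F_0,$$
by Lemma \ref{lpos}, \eqref{hdec} and \eqref{charge}.

\medskip\noindent\emph{Conclusion.}
It remains to compare $V(\ell)$ with \eqref{gain}. For $\ell<J\xi$, we have $V(\ell)\le\varepsilon\ell+C\delta\le C\delta$. For $\ell\ge J\xi$, the two bounds in Lemma \ref{lairy}(iii) give
$$V(\ell)-(1-C_1\eta)\varepsilon\ell\le C\delta+C\eta\mu^2\log N\le C\delta.$$
Hence $(G+\lambda)F\le C\delta F_0\le2C\delta F$. Lemma \ref{lsuper} gives $\gamma\ge\lambda-C\delta$.

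\subsection{Proof of Theorem \ref{tmain}: the upper bound}
Let $f(\ell)=s^\ell\max(\varphi_-(\ell),0)$. For a set $A$ with $x=\min A$ and $y=\max A$, and an interval $I=[u,v]$ with $x<u\le v<y$, we now write $d=u-x$, $g=v-u+1$ and $d'=y-v$. Put $\vartheta(d)=1-\frac9{10}t^{d-1}$ and
$$M(d,g,d')=\vartheta(d)\vartheta(d')+t^{d+g-2}+t^{g+d'-2},\qquad Y(A)=\sum_IM(d,g,d')\,\one_{\{A\cap I=\emptyset\}}.$$
We apply Lemma \ref{lsub} to
$$F(A)=f(L)\exp\Big\{\frac{(1+\eta)\delta}{1+2r}\,Y(A)\Big\}.$$

Fix $A$ with $f(L)>0$, so that $L\le C\mu^{-1}\log N$. Let $\cG$ be the generator obtained from $\cA_0$ by multiplying the rate of each jump $A\to A'$ by $f(L')/f(L)$, where $L'$ is the diameter of $A'$. From $e^z\ge1+z$ we get
\begin{equation}\label{jensen}
\frac{\cA F}F\ge\frac{\cL f(L)}{f(L)}+\frac{(1+\eta)\delta}{1+2r}\,\cG Y-\delta\sum_{i\in A}\frac{F(A^i)}{F(A)}.
\end{equation}

Branching at an interior point creates only one new empty interval, so it raises $Y$ by at most $3$. Branching at an end raises $Y$ by at most $C(L+1)$ and multiplies $f$ by at most $C$. Since $\delta L\le C$, the last sum in \eqref{jensen} is at most $(1+\eta)|A|+C$.

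If $L=0$, then $\cG Y\ge0$ and, by \eqref{bc},
$$(\cL+\lambda)f(0)=N^{-2}(r-\lambda-r\theta)\ge-C\delta f(0).$$
So $\cA F\ge-(\lambda+C\delta)F$ in this case.

Now let $L\ge1$. Put $\alpha_\pm=f(L\pm1)/f(L)$ and $\Delta=|\alpha_+-s|+|\alpha_--1/s|$. We claim that for a small constant $\zeta'>0$,
\begin{equation}\label{count}
\cG Y\ge(1+2r)|A|-2rL-C-C\Delta L\,\one_{\{\Delta>\zeta'/\xi\}}.
\end{equation}

To prove this, we record how the indicator that $I$ is empty evolves. Jumps of interior points shorten $I$ at each end at rate $p$, provided $g\ge2$. They lengthen $I$ at rate $q$ at each end whose outer neighbour is an interior site. For $g=1$, the shortening is replaced by a jump of the indicator to $1$ at rate one. The left end of $A$ moves inwards at rate $p\alpha_-$ and outwards at rate $q\alpha_+$. In the second case it also occupies $x+1$ with probability $r/q=1-\theta$. The vacated site $x$ gives a nonnegative term, which we discard.

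For $g\ge2$, the left side therefore contributes the following to the coefficient of $\one_{\{A\cap I=\emptyset\}}$ in $\cG Y$, with $d'$ suppressed:
\begin{equation}\label{left}
\begin{array}{ll}
d\ge2:&pM(d-1,g+1)+qM(d+1,g-1)+q\alpha_+M(d+1,g)\\
&\quad+\,p\alpha_-M(d-1,g)-(1+q\alpha_++p\alpha_-)M(d,g),\\[2pt]
d=1:&qM(2,g-1)+p\alpha_+\big(M(2,g)+M(1,g+1)\big)\\
&\quad-\,(p+q\alpha_++p\alpha_-)M(1,g).
\end{array}
\end{equation}
The right side contributes the mirror image. For $I=\{i\}$ we use the same expressions and add
\begin{equation}\label{single}
M(d,1,d')-\big(qM(d+1,0,d')+qM(d,0,d'+1)+rM(d,1,d')\big)\one_{\{i\notin A\}}.
\end{equation}

For the summand $\vartheta(d)\vartheta(d')$ of $M$, the expression \eqref{left} is $\vartheta(d')$ times
$$\begin{array}{ll}
\frac9{10}t^{d-2}(1-t)\big(tq(1+\alpha_+)-p(1+\alpha_-)\big)\ge\xi^{-1}t^d(c/\xi-C\Delta)&(d\ge2),\\[4pt]
\frac9{10}(q+p\alpha_+)(1-t)+\frac1{10}(r+2p\alpha_+-q\alpha_+-p\alpha_-)\ge c/\xi-C\Delta&(d=1).
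\end{array}$$
Both left sides are affine in $\alpha_\pm$, so it is enough to check them at $\Delta=0$. There the last bracket in the first line is $q(1+s)(t-s)$. The last bracket in the second line is $r(1-2s)\ge-4q(1-t)$. At most $L$ intervals share a value of $d$. So these terms sum to at least $-C\Delta L\one_{\{\Delta>\zeta'/\xi\}}$.

For the summand $t^{d+g-2}$, the expression \eqref{left} and its mirror image are each $O(\xi^{-1}(\xi^{-1}+\Delta)t^{d+g})$, with one exception. The factor $\xi^{-1}$ in front is lost when $d=1$ or $d'=1$ respectively. The sum over $I$ is $O((\xi^{-1}+\Delta)\min(\xi,L))$, which is covered by the last two terms of \eqref{count}. The third summand is symmetric.

Finally, \eqref{single} equals
$$M(d,1,d')\big((1+2r)\one_{\{i\in A\}}-2r\big)+O\big(\xi^{-1}(t^d+t^{d'})\big).$$
We have $M(d,1,d')\ge1$ and $\sum_iM(d,1,d')\le L+C\xi$. Summing over $i$ proves \eqref{count}.

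Insert \eqref{count} and Lemma \ref{lairy}(iv) into \eqref{jensen}. The terms in $|A|$ cancel, and $\eta\varepsilon L\le C\delta$. We obtain
$$\frac{\cA F}F\ge-\lambda-C\delta+\frac{b\mu^2N^{-2}}{2\varphi_-(L)}\one_{\{z_L>1\}}-C\delta\Delta L\,\one_{\{\Delta>\zeta'/\xi\}}.$$
If $z_L\le1$, then $\Delta L\le C$ by Lemma \ref{lairy}(ii). If $z_L>1$ and $\Delta>\zeta'/\xi$, the same lemma forces $\varphi_-(L)<N^{-2}$, and gives
$$\Delta L\le C(\log N)^2N^{-2}/\varphi_-(L).$$
Since $\mu^2/\delta\asymp N^{1/3}$, the positive term then absorbs the last one. Thus $\cA F\ge-(\lambda+C\delta)F$ wherever $F>0$. Lemma \ref{lsub} gives $\gamma\le\lambda+C\delta$, which completes the proof of Theorem \ref{tmain}. \qed

\end{document}
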